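\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{An $O(n(\log\log n)^2)$ Algorithm for Optimal Continuous\\ Voltage Schedules of Presorted Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor with Dynamic Voltage Scaling saves energy by running as slowly as the deadlines of its jobs permit. In the continuous model, with one processor and preemption, the best published bound for computing a minimum-energy schedule of $n$ jobs is $O(n^2)$. We give a deterministic algorithm that takes $O(n(\log\log n)^2)$ time, with unit-cost arithmetic, once the arrival times and deadlines are sorted. The job intervals may overlap arbitrarily. Thus all the work that follows the initial sort is asymptotically cheaper than a comparison sort. When the input consists of word-size integers, we obtain the same bound on the word RAM, with sorting included and with exact output.
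\end{abstract}

\section{Introduction}

The power drawn by a processor grows faster than linearly with its speed. Dynamic Voltage Scaling (DVS) exploits this by slowing the processor down when the pending work is not urgent. The basic algorithmic question is how to choose the speeds so that every deadline is met with the least energy. The survey of Albers \cite{Albers} describes this problem and its many variants.

Yao, Demers and Shenker \cite{YDS} formulated the continuous model, in which every speed is available, and computed the optimal schedule in $O(n^3)$ time by repeatedly removing an interval of maximum intensity. Li, Yao and Yao \cite{LYY06} reached $O(n^2\log n)$ by splitting the jobs into those that run above and below a test speed. Li, Yao and Yuan \cite{LYY14} showed that one split takes linear time if the arrival times and deadlines are presorted, which gives $O(n^2)$ in total. Shioura, Shakhlevich and Strusevich \cite{SSS} extended the quadratic bound to job-dependent energy functions. We know of no better published bound for general job sets.

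Faster algorithms exist in restricted settings. Gaujal, Navet and Walsh \cite{GNW} treated jobs whose deadlines come in the same order as their arrivals. For the discrete model with $d$ allowed speeds, Li and Yao \cite{LY} gave an $O(dn\log n)$ algorithm, improved to $O(n\log\max\{d,n\})$ in \cite{LYY14}. Gaujal, Girault and Plassart \cite{GGP} gave a pseudo-linear algorithm for the discrete model with bounded integer job parameters.

In this paper we solve the general continuous problem in $O(n(\log\log n)^2)$ time for presorted jobs, with unit-cost arithmetic (Theorem~\ref{thm:main}). The whole optimal schedule therefore costs only a factor $O((\log\log n)^2)$ more than a single split of \cite{LYY14}. For comparison, recursive splitting takes $\Theta(n\log n)$ time even if every split is perfectly balanced. For unsorted real inputs, our total time is that of one sort plus $o(n\log n)$. For word-size integer inputs, it is $O(n(\log\log n)^2)$ word operations with no presorting (Theorem~\ref{thm:int}).

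We cut the time axis into blocks of polylogarithmic size, contract the blocks, find the lowest optimal speed in every block, and finish with small independent problems. This plan follows the $O(n\log\log n)$ algorithm of Kolmogorov, Pock and Rol\'inek \cite{KPR} for total variation on a chain. In their problem only neighboring blocks interact, whereas a job can connect any two blocks. Our main step is a contraction that handles all pairs of blocks and all test speeds simultaneously. It draws on the idea of passing unfinished work from one time block to the next, as in Dekel and Sahni \cite{DS}, and on the tree of crossing points of Overmars and van Leeuwen \cite{OvL}. The contracted problem is solved by Megiddo's parametric search \cite{Megiddo}. Its decision step is a least-weight subsequence problem of a type that Lam and Chan \cite{LC} solved in polylogarithmic parallel time. We give a separate procedure because we do not have random access to the weights.

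Section~2 gives the model and the structure of the optimum. Section~3 contracts the blocks, and Section~4 finds their lowest speeds. Section~5 completes the algorithm. Section~6 treats integer inputs and the discrete model, and Section~7 concludes.

\section{Models and Preliminaries}

Each job $j$ has an arrival time $a_j$, a deadline $b_j>a_j$ and a workload $R_j>0$. A schedule specifies the speed of the single processor, and the job it executes, at each time. It is feasible if every job receives its workload within $[a_j,b_j]$, with preemption allowed. Running at speed $s$ takes power $P(s)$, where $P$ is convex and nondecreasing and $P(0)=0$; for example, $P(s)=s^\alpha$ with $\alpha>1$. The \emph{continuous DVS problem} asks for a feasible schedule that minimizes the integral of the power.

As in \cite{LYY14}, we use a unit-cost RAM with $\Theta(\log n)$-bit words for indices. Comparisons and the four arithmetic operations on real job data take unit time. Reals are never rounded before Section~6. We write $(z)_+=\max\{z,0\}$, and $\ell(X)=\sum_{t\in X}\ell_t$ for a vector $\ell$. Logarithms are binary.

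\begin{definition}
An \emph{instance} has \emph{slots} $1,\dots,N$ with lengths $\ell_t\ge0$, and a set of jobs. Job $j$ has a workload $R_j>0$ and a \emph{window} $W_j=\{u_j,\dots,v_j\}$ with $\ell(W_j)>0$. The \emph{size} of the instance is the number of slots plus the number of jobs.
\end{definition}

Cutting time at the sorted arrivals and deadlines produces an instance of size $O(n)$ in linear time. From now on $n$ denotes this size. Fix $S>0$ such that $S\ell_t>\sum_jR_j$ whenever $\ell_t>0$. For a set $X$ of slots and $s\in[0,S]$, let
\[
w(X)=\sum_{j:\,W_j\subseteq X}R_j,\qquad f_s(X)=w(X)-s\,\ell(X).
\]
The function $f_s$ is supermodular: $f_s(X)+f_s(Y)\le f_s(X\cup Y)+f_s(X\cap Y)$. Hence it has a largest maximizer $X(s)$, which contains all other maximizers and all slots of length zero. Since windows are intervals, $w(X)$ is additive over the \emph{runs} of $X$, that is, over its maximal intervals.

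The next two lemmas restate the known structure of the optimum \cite{Fujishige,YDS,LYY06}. We include proofs to cover ties and slots of length zero.

\begin{lemma}\label{lem:levels}
There are \emph{speeds} $x_t\in[0,S]$ such that $X(s)=\{t:x_t\ge s\}$ for all $s\in[0,S]$, and $x_t=S$ exactly when $\ell_t=0$. Put $\sigma_j=\min_{t\in W_j}x_t$, $X_\sigma=\{t:x_t=\sigma\}$ and $J_\sigma=\{j:\sigma_j=\sigma\}$. For every $Y\subseteq X_\sigma$,
\begin{equation}\label{eq:hall}
\sum_{j\in J_\sigma:\ W_j\cap X_\sigma\subseteq Y}R_j\ \le\ \sigma\,\ell(Y),
\qquad\text{with equality if }Y=X_\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $s<s'$, $X=X(s)$ and $X'=X(s')$. Then
\[
f_s(X\cup X')-f_s(X)\ge f_s(X')-f_s(X\cap X')\ge f_{s'}(X')-f_{s'}(X\cap X')\ge0,
\]
so $X'\subseteq X$. The set $X(0)$ contains all slots, and $X(S)$ contains only those of length zero. A set that is a maximizer on an open interval of values of $s$ is also a maximizer at its endpoints. Thus $\{s:t\in X(s)\}$ is a closed interval $[0,x_t]$.

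For $\sigma<S$, the same observation shows that $X^+=\{t:x_t>\sigma\}$ maximizes $f_\sigma$. The left side of \eqref{eq:hall} is $w(X^+\cup Y)-w(X^+)$. So \eqref{eq:hall} follows from $f_\sigma(X^+\cup Y)\le f_\sigma(X^+)=f_\sigma(X(\sigma))$. For $\sigma=S$ both sides vanish.
\end{proof}

We use Theorem~1 of \cite{LYY14}: given the ranks of the arrival times and of the deadlines, the earliest-deadline-first (EDF) schedule at a constant speed can be computed in linear time.

\begin{lemma}\label{lem:schedule}
Given the speeds $x_t$ of a presorted job set, an optimal schedule can be computed in $O(n)$ time.
\end{lemma}

\begin{proof}
By \eqref{eq:hall} and the weighted form of Hall's theorem, the workload of each job $j$ can be distributed over $W_j\cap X_{\sigma_j}$ so that slot $t$ receives exactly $\ell_tx_t$. This gives a feasible schedule with speed $x_t$ in slot $t$, in which job $j$ runs at speed $\sigma_j>0$.

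Let $P'$ be the right derivative of $P$. A feasible schedule with average speed $\bar x_t$ in slot $t$ uses energy at least
\[
\sum_t\ell_tP(\bar x_t)\ \ge\ \sum_t\ell_tP(x_t)+\sum_tP'(x_t)\,\ell_t(\bar x_t-x_t).
\]
The last sum is nonnegative, because $\sum_tP'(x_t)\ell_t\bar x_t\ge\sum_jP'(\sigma_j)R_j=\sum_tP'(x_t)\ell_tx_t$. So the schedule above is optimal, and so is every feasible schedule that runs each job $j$ at speed $\sigma_j$.

The $\sigma_j$ are range minima and take $O(n)$ time in total \cite{GBT}. The processing times $R_j/\sigma_j$ are feasible at unit speed, so EDF meets all deadlines with them \cite{Horn}. We compute this EDF schedule by \cite{LYY14} and run job $j$ at speed $\sigma_j$ in its execution intervals.
\end{proof}

It remains to compute $x$. We will use subinstances of the following form.

\begin{definition}
Let $Q\subseteq W$ be intervals of slots, with $Q$ possibly empty. The instance $I[W,Q]$ has the slots $W\setminus Q$. Its jobs are those with $W_j\subseteq W$ and $\ell(W_j\setminus Q)>0$, and their windows are $W_j\setminus Q$. It keeps the same $S$.
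\end{definition}

\begin{lemma}\label{lem:sub}
Let $z$ be the speeds of $I[W,Q]$, and let $s\in[0,S]$.
\begin{enumerate}
\item[(a)] If $Q\subseteq X(s)$ and $z_t\ge s$, then $x_t\ge s$.
\item[(b)] If a run $K$ of $X(s)$ lies in $W$, then $z_t\ge s$ for all $t\in K\setminus Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the sets between $Q$ and $W$ that contain all zero-length slots of $W$. On these sets, $f_s$ and the objective of the subinstance differ by a constant. Hence $Y=Q\cup\{t:z_t\ge s\}$ is the largest maximizer of $f_s$ among the sets between $Q$ and $W$.

In (a), $f_s(Y\cap X(s))\le f_s(Y)$. Supermodularity gives $f_s(Y\cup X(s))\ge f_s(X(s))$, so $Y\subseteq X(s)$. In (b), additivity over runs and the optimality of $X(s)$ give $f_s(K\cap Y)\le f_s(K)$. Therefore $f_s(K\cup Y)\ge f_s(Y)$, so $K\subseteq Y$.
\end{proof}

An instance is \emph{normal} if each slot is an endpoint of at most one window. To normalize an instance, insert for each job a new slot of length zero in each of the two gaps that border its window, and extend the window to these slots. This takes linear time and leaves $N\le2n$ slots. The speeds of the old slots do not change, because every $X(s)$ contains all slots of length zero.

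\section{Contracting Blocks for All Speeds at Once}

Let the instance be normal and large, and put $m=\lceil\log^8n\rceil$. Divide the slots into consecutive \emph{blocks} $1,\dots,k$ of $m$ slots each, the last possibly shorter. Add the dummy blocks $0=\{0\}$ and $k+1=\{N+1\}$. We identify a block with its number. Our first goal is to compute
\[
\mu_A=\min_{t\in A}x_t\qquad(1\le A\le k).
\]
Put $\mu_0=\mu_{k+1}=-1$ and $Z_s=\{A:\mu_A<s\}$. We first describe $Z_s$ as an optimal path through the blocks, and then build data structures for the weights of its steps.

\subsection{Paths through the blocks}

Suppose that the speeds $y_t$ of the instances $I[A,\emptyset]$ are known for all $1\le A\le k$. They will be obtained by recursion. Define
\[
d_t=\ell_ty_t,\qquad c_t(s)=\max\{s\ell_t,d_t\},\qquad h_s(X)=w(X)-\sum_{t\in X}c_t(s).
\]
For $s\in[0,S]$ and $Y_A=\{t\in A:y_t\ge s\}$, we have two properties. The first comes from summing \eqref{eq:hall} for $I[A,\emptyset]$ over $\sigma$.
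\begin{enumerate}
\item[(C1)] $w(Y)\le d(Y)$ for all $Y\subseteq A$, with equality for $Y=Y_A$.
\item[(C2)] $c_t(s)=d_t$ on $Y_A$, and $c_t(s)=s\ell_t$ on $A\setminus Y_A$.
\end{enumerate}

\begin{lemma}\label{lem:floor}
We have $h_s(Y)\le0$ whenever $Y$ lies in one block. The largest maximizer of $h_s$ is $X(s)$.
\end{lemma}

\begin{proof}
The first claim and the equality $h_s(Y_A)=0$ follow from (C1) and (C2). Since $h_s$ is supermodular,
\[
h_s(X\cup Y_A)\ge h_s(X)+h_s(Y_A)-h_s(X\cap Y_A)\ge h_s(X)
\]
for every $X$. So the largest maximizer of $h_s$ contains $\bigcup_AY_A$. By Lemma~\ref{lem:sub}(a), so does $X(s)$. On supersets of this union, $h_s-f_s$ is constant by (C2).
\end{proof}

\begin{definition}
An array $M(p,q)$, defined for $p<q$ in a finite ordered set, is \emph{supermodular} if
\begin{equation}\label{eq:monge}
M(p,q)+M(p',q')\le M(p,q')+M(p',q)\qquad(p\le p'<q\le q').
\end{equation}
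A \emph{path} is a set of indices containing the first and the last index. Its \emph{steps} are its pairs of consecutive elements, and its \emph{value} is the sum of $M$ over its steps. A path of maximum value is \emph{optimal}.
\end{definition}

The value is a supermodular function of the path. Indeed, its second difference for two new indices is zero if they fall in different steps, and is nonnegative by \eqref{eq:monge} otherwise. Thus one optimal path is contained in all others. We call it the \emph{least} optimal path $Z(M)$.

Two more facts will be useful. Adding $\varphi(p)-\varphi(q)$ to $M(p,q)$, for any \emph{potential} $\varphi$, preserves both \eqref{eq:monge} and $Z(M)$. Also, if an interval $A$ precedes an interval $B$, then by \eqref{eq:monge} one maximizer of $M$ on $A\times B$ has both the smallest $p$ and the largest $q$. We call it the \emph{widest} maximizer.

\begin{lemma}\label{lem:pool}
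Let $M$ be supermodular with $M(p,p+1)=0$ for all $p$. Partition the indices into consecutive groups, the first and last being singletons, and suppose that $M(p,q)\le0$ within each group. Let $G(A,B)=\max_{p\in A,\,q\in B}M(p,q)$ for groups $A<B$.

Then $G$ is supermodular, and $Z(G)$ is the set of groups that meet $Z(M)$. If all groups have at most two elements, then $Z(M)$ consists of the endpoints of the widest maximizers of the steps of $Z(G)$.
\end{lemma}

\begin{proof}
For $A<A'<B<B'$, apply \eqref{eq:monge} to maximizers on $A\times B$ and $A'\times B'$. This shows that $G$ is supermodular. Since steps within a group are nonpositive, the groups met by a path of $M$ form a path of $G$ of at least the same value.

Conversely, let $Z(G)=\{A_0<\dots<A_r\}$, and let $(p_i,q_{i+1})$ be the widest maximizer on $A_i\times A_{i+1}$. Put $q_0=p_0$ and $p_r=q_r$. If $p_i<q_i$ for some $i$, then
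\[
M(p_{i-1},q_i)+M(p_i,q_{i+1})\le M(p_{i-1},q_{i+1})+M(p_i,q_i)\le G(A_{i-1},A_{i+1}).
\]
We could then drop $A_i$ from $Z(G)$ without loss, which is impossible. So $q_i\le p_i$ for all $i$, and $Z'=\bigcup_i[q_i,p_i]$ is a path of $M$ with the same value as $Z(G)$.

The two optimal values are therefore equal, and $Z(M)\subseteq Z'$. The groups met by $Z(M)$ form an optimal path of $G$ contained in $Z(G)$, so they form $Z(G)$ itself. Equality of the values also forces each step of $Z(M)$ between two groups to be a maximizer. As $Z(M)\subseteq Z'$, it must be the widest one. Thus $Z(M)$ contains all $p_i$ and $q_i$, and the last claim follows.
\end{proof}

Now let
\[
E_s(p,q)=h_s(\{p+1,\dots,q-1\})\quad(0\le p<q\le N+1),\qquad
G_s(A,B)=\max_{p\in A,\,q\in B}E_s(p,q).
\]
The array $E_s$ is supermodular, and the value of a path is $h_s$ of its complement. Lemmas~\ref{lem:floor} and~\ref{lem:pool} give
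\begin{equation}\label{eq:Z}
Z_s=Z(G_s)\qquad(0\le s\le S).
\end{equation}

\subsection{Maximum suffix sums}

We represent a continuous piecewise linear function on $[0,S]$ as its value at $0$ plus a sum of \emph{hinges} $\gamma(s-\theta)_+$. Here $\theta\in[0,S]$ is the \emph{position} of the hinge, and positions may repeat.

\begin{definition}
A \emph{history} of functions $F_0,F_1,\dots$ consists of the values $F_i(0)$ and a list of hinges sorted by position. Each hinge has a \emph{lifetime}, which is an interval of indices $i$. The function $F_i$ is $F_i(0)$ plus the sum of the hinges whose lifetime contains $i$.
\end{definition}

\begin{lemma}\label{lem:suffix}
An array has at most $m$ entries $z_t(s)$, each continuous, piecewise linear and nonincreasing. It undergoes at most $2m$ updates, each replacing one entry by a pointwise no smaller function of the same kind. The initial and replacement functions have $K\le m^{O(1)}$ hinges in total. Let $F_i(s)$ be the largest sum of a possibly empty suffix after $i$ updates.

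In $O((K+m\log m)\log m)$ time we can compute a history of $(F_i)$ with $O(K+m\log m)$ hinges, and a data structure for it. Given $i$ and the rank of $s$ among the positions, the structure returns in $O(\log^2m)$ time an affine function that agrees with $F_i$ at $s$.
\end{lemma}

\begin{proof}
Append a zero entry, so that only nonempty suffixes need be considered. Sort the input hinges. Give each one, as its full lifetime, the indices $i$ for which its function is in the array.

Build a balanced binary tree on the entries. The updates below a node $\xi$ divide the indices into \emph{epochs} of $\xi$, and we store the data of $\xi$ per epoch. Let $T^\xi_i$ be the sum of the entries below $\xi$, and $F^\xi_i$ their largest nonempty suffix sum. The history of $T^\xi$ consists of the input hinges below $\xi$ with their full lifetimes. We construct the history of $F^\xi$ bottom-up, with this invariant: each input hinge occurs at most once, with a final segment of its full lifetime, and there is at most one \emph{extra} hinge for each epoch of each node in the subtree. At a leaf, $F^\xi=T^\xi$.

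Let $\xi$ have left child $\xi'$ and right child $\xi''$. Then $F^\xi_i=\max\{F^{\xi'}_i+T^{\xi''}_i,\ F^{\xi''}_i\}$. The difference of the two candidates is
\[
\Delta_i(s)=\max_{p\in\xi'}\ \min_{p'\in\xi''}\ \sum_{p\le t<p'}z_t(s),
\]
with the entries of epoch $i$. It is nonincreasing in $s$ and nondecreasing in $i$. Let $\tau_i$ be the largest $s\in[0,S]$ with $\Delta_i(s)\ge0$, or $-1$ if there is none. Then $\tau_i$ is nondecreasing in $i$.

\emph{Finding the $\tau_i$.} Merge the lists of $F^{\xi'}$, $T^{\xi''}$ and $-F^{\xi''}$. Bucket their hinges by the epochs of $\xi$ in which their lifetimes begin and end. Move a pointer along the merged list, maintaining the affine function $\Delta_i(0)+\sum\gamma(s-\theta)$, where the sum is over the live hinges already passed.

In epoch $i$, set $\tau_i=-1$ if $\Delta_i(0)<0$. Otherwise pass the next hinge as long as the affine function is nonnegative at its position, where it equals $\Delta_i$. When the pointer stops, exactly the hinges with $\theta\le\tau_i$ have been passed. The affine function then gives $\tau_i$ and, if $\tau_i<S$, the slope $\beta_i$ of $\Delta_i$ just to the right of $\tau_i$. On entering the next epoch, correct the affine function using the buckets. The pointer never moves back, so each hinge is handled $O(1)$ times.

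\emph{Building the history.} In epoch $i$, take the larger of the two values at $0$. Take the hinges of the first candidate with $\theta\le\tau_i$ and those of the second with $\theta>\tau_i$. If $0\le\tau_i<S$, add the extra hinge $-\beta_i(s-\tau_i)_+$ for this epoch. In that case the candidates agree at $\tau_i$ and the extra hinge corrects the slope. So in all cases we have represented $F^\xi_i$.

Let $i(\theta)$ be the first epoch with $\tau_i\ge\theta$, or $\infty$ if there is none. One merge finds these values for all hinges. The rule above intersects a lifetime with $[i(\theta),\infty)$ for the first candidate, and with $[0,i(\theta))$ for the second. Lifetimes therefore remain intervals. Only an input hinge below $\xi''$ can occur in both candidates. If its full lifetime is $\Lambda$ and its lifetime in $F^{\xi''}$ is $\Lambda\cap[i_0,\infty)$, its two copies join into one with lifetime $\Lambda\cap[\min\{i_0,i(\theta)\},\infty)$. This preserves the invariant.

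\emph{Cost.} There are $O(m)$ epochs at each depth of the tree, so $O(m\log m)$ extra hinges are ever created. Each depth thus takes $O(K+m\log m)$ time.

For the data structure, store each lifetime of the root history at $O(\log m)$ nodes of a segment tree on the indices $i$. Each node keeps its hinges in order of position, with prefix sums of $\gamma$ and of $\gamma\theta$. A query performs a binary search on ranks in $O(\log m)$ nodes.
\end{proof}

\subsection{The weight of a step}

The two maximizations in $G_s(A,B)$ are coupled by the jobs that start in $A$ and end in $B$. We separate them by applying Lemma~\ref{lem:suffix} twice, with the output of the first application as the input of the second.

For a block $A$ and an index $q>\max A$, let
\[
\Phi_A(q,s)=\max_{p\in A}\Bigl(\sum_{j:\ u_j\in A,\ u_j>p,\ v_j<q}R_j-\sum_{t\in A,\ t>p}c_t(s)\Bigr).
\]
For a job with $u_j\in A$ and $v_j\notin A$, define its \emph{leftover}
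\[
\lambda_j(s)=\Phi_A(v_j+1,s)-\Phi_A(v_j,s).
\]

\begin{example}
Let $A$ have five slots of lengths $1,0,1,0,1$ and contain no complete window. Job $1$ starts in the second slot with workload $4$. Job $2$ starts in the fourth slot with workload $1$ and has the earlier deadline. As $q$ grows, $\Phi_A$ changes from $0$ to $(1-s)_+$ and then to $(5-2s)_+$. Hence $\lambda_2=(1-s)_+$, while $\lambda_1$ is $4-s$ for $s\le1$ and $(5-2s)_+$ for $s\ge1$. These are the amounts that EDF at speed $s$, run on the two jobs, leaves unfinished at the end of $A$.
\end{example}

For blocks $A<B$ and a job with $v_j\in B$, let $R^A_j(s)$ be $0$, $\lambda_j(s)$ or $R_j$, according as $u_j$ lies before, in or after $A$. Define
\[
\Psi_B(A,s)=\max_{q\in B}\Bigl(\sum_{j:\ v_j\in B,\ v_j<q}R^A_j(s)-\sum_{t\in B,\ t<q}c_t(s)\Bigr),
\qquad H_s(A,B)=E_s(\max A,\min B).
\]
In particular, $\Phi_0=\Psi_{k+1}=0$ and $H_s(A,A+1)=0$.

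\begin{lemma}\label{lem:contract}
For all $A<B$,
\begin{equation}\label{eq:G}
G_s(A,B)=H_s(A,B)+\Phi_A(\min B,s)+\Psi_B(A,s).
\end{equation}
After $O(n\log^2m)$ preprocessing, each block has a sorted list of $m^{O(1)}$ positions with the following property. Given the ranks of $s$ in the lists of $A$ and $B$, each of
\[
\Phi_A(\min B,s),\quad\Psi_B(A,s),\quad H_s(A-1,B)-H_s(A,B),\quad H_s(A,B+1)-H_s(A,B)
\]
that is defined is obtained as an affine expression in $s$ in $O(\log^2m)$ time.
\end{lemma}

\begin{proof}
Let $p\in A$ and $q\in B$. A job counted in $E_s(p,q)$ either starts in $A$, or lies strictly between the two blocks, or starts after $A$ and ends in $B$. Hence
\[
\max_{p\in A}E_s(p,q)=\Phi_A(q,s)+H_s(A,B)+\sum_{j:\ u_j>\max A,\ v_j\in B,\ v_j<q}R_j-\sum_{t\in B,\ t<q}c_t(s).
\]
The $v_j$ are distinct. By telescoping, $\Phi_A(q,s)$ equals $\Phi_A(\min B,s)$ plus the leftovers of the jobs with $u_j\in A$, $v_j\in B$ and $v_j<q$. Maximizing over $q$ proves \eqref{eq:G}.

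\emph{First application.} The function $\Phi_A(q,\cdot)$ is a maximum suffix sum over the slots of $A$ other than the first. The entry of slot $t$ is $z_t=-c_t$, plus $R_j$ if $u_j=t$ and $v_j<q$. Increasing $q$ causes at most $m$ updates. Lemma~\ref{lem:suffix} applies with $K=O(m)$. It takes $O(m\log^2m)$ time and gives $O(m\log m)$ hinges.

Each $\lambda_j$ is the difference of two consecutive functions of this history. A hinge contributes to such a difference only where its lifetime begins or ends. So we obtain all leftovers of $A$ explicitly, with $O(m\log m)$ hinges in total.

We claim that $\lambda_j$ is nonincreasing and lies in $[0,R_j]$. If $u_j=\min A$, then $\lambda_j=0$. Otherwise take the entries just before $j$ is added, and let $\delta(s)$ be the best sum of a suffix containing $u_j$ minus the best sum of a suffix avoiding it. Then
\[
\delta(s)=\max_{p\in A,\ p<u_j}\ \min_{p'\in A,\ p'\ge u_j}\ \sum_{p<t\le p'}z_t(s)
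\]
is nonincreasing, and $\lambda_j=\min\{R_j,(\delta+R_j)_+\}$. The claim follows.

\emph{Second application.} The function $\Psi_B(A,\cdot)$ is a maximum prefix sum over the slots of $B$ other than the last. The entry of slot $t$ is $-c_t$, plus $R^A_j$ if $v_j=t$. Start with only the jobs that lie inside $B$. Visit, from right to left, the blocks in which the other jobs ending in $B$ start. For each such block, first raise the contributions of its jobs one at a time from $0$ to $\lambda_j$, and then raise them from $\lambda_j$ to $R_j$.

There are at most $2m$ updates, and by the claim they satisfy the hypotheses of Lemma~\ref{lem:suffix} for the reversed array. Every $\Psi_B(A,\cdot)$ occurs in the resulting history. The number $K_B$ of input hinges is $O(m^2\log m)$. Each leftover is used for only one $B$, so $\sum_BK_B=O(n\log m)$. The total time is $O(n\log^2m)$.

In both applications, the updates are ordered by sorting at most $m$ jobs, and a query finds its index in the history by binary search. Finally,
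\begin{align*}
H_s(A-1,B)-H_s(A,B)&=\sum_{j:\ u_j\in A,\ v_j<\min B}R_j-\sum_{t\in A}c_t(s),\\
H_s(A,B+1)-H_s(A,B)&=\sum_{j:\ v_j\in B,\ u_j>\max A}R_j-\sum_{t\in B}c_t(s).
\end{align*}
These are read from prefix sums over the sorted jobs of one block and the sorted hinges of its functions $c_t$. The list of a block consists of the positions in its two histories and in its functions $c_t$.
\end{proof}

\section{Computing the Lowest Speed of Every Block}

We first compute part of $Z_s$ for a single $s$, in time that depends on a number of blocks rather than a number of jobs. Note that $\log^2m=O(\log n)$.

\begin{lemma}\label{lem:decide}
Let $A_0\le A_1<B_1\le B_0$, $U=[A_0,A_1]\cup[B_1,B_0]$ and $s\in[0,S]$. The least optimal path of $G_s$ restricted to $U$ can be computed in $O(|U|\log^3n)$ time. The computation accesses $s$ only by testing signs of affine functions of $s$. The tests form $O(\log^3n)$ rounds, and the functions tested in a round are determined by the outcomes of the earlier rounds.
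\end{lemma}

\begin{proof}
First locate $s$ in the list of every block of $U$, in $O(\log m)$ rounds. From then on all values are kept as affine expressions in $s$. They are only added, subtracted and compared.

\emph{Evaluating entries.} Subtract $H_s(A_1,B_1)$ from all entries with $A\le A_1$ and $B\ge B_1$. This is a change of potential, and the subtracted value need not be computed. Call the resulting array $M$, and number the elements of $U$ consecutively. The $H$-term of $M(p,p+1)$ is now zero for every $p$.

A pair is of one of three types: both ends lie in $[A_0,A_1]$, both lie in $[B_1,B_0]$, or one lies in each. A pair $(p,q)$ can be reached from an adjacent pair of the same type by fewer than $q-p$ unit moves within that type. By Lemma~\ref{lem:contract}, each move updates the $H$-term in $O(\log n)$ time.

Call a sequence of pairs \emph{nested} if $p$ never decreases and $q$ never increases along it. Such a sequence changes type at most once. By \eqref{eq:G}, a nested sequence of $O(L)$ entries within a span of $L$ indices can therefore be evaluated in $O(L\log n)$ time.

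\emph{Maximizing over a box.} Let $\varphi$ be a stored potential. Consider $M(p,q)+\varphi(p)-\varphi(q)$, with $p$ in one interval and $q$ in a later one, the two lying within a span of $L$ indices. By \eqref{eq:monge}, the largest maximizing column of row $p$ is nonincreasing in $p$. As usual for monotone matrices \cite{SMAWK}, we maximize the middle row and recurse on the two remaining corners.

Each of the $O(\log n)$ depths of this recursion inspects a nested sequence of $O(L)$ entries, and finds its row maxima by tournaments in $O(\log n)$ rounds. One more tournament compares the rows. The box maximum thus takes $O(L\log^2n)$ time and $O(\log^2n)$ rounds.

\emph{Finding the path.} Maintain a partition of $U$ into consecutive groups, initially singletons, and a potential $\varphi$, initially zero. The \emph{current array} is indexed by the groups, and its entries are the box maxima above.

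In one phase, compute the entries of all adjacent pairs of groups. Add to $\varphi(p)$ the sum of these entries from the first group up to the group of $p$. This makes the adjacent entries zero. Then merge the groups other than the first and last in adjacent pairs, leaving at most one unpaired. Lemma~\ref{lem:pool} applies to this merge.

After $O(\log n)$ phases at most three groups remain, and the least optimal path is found directly. Now undo the phases, using their saved potentials. By Lemma~\ref{lem:pool}, the finer path is recovered by evaluating at most four entries of the finer array for each step of the coarser path.

In each phase, in either direction, the boxes have total span $O(|U|)$ and can share their rounds. The stated bounds follow.
\end{proof}

\begin{lemma}\label{lem:mu}
After the preprocessing of Lemma~\ref{lem:contract}, all $\mu_A$ can be computed in $O(k\log^8n)$ time.
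\end{lemma}

\begin{proof}
Write $Z_s^+=\{A:\mu_A\le s\}$. A \emph{task} is a tuple $(A_0,A_1,B_1,B_0;s_0,s_1)$, with $A_0\le A_1<B_1\le B_0$ and $-1\le s_0<s_1\le S+1$, such that
\[
(A_0,B_0)\text{ is a step of }Z^+_{s_0}\qquad\text{and}\qquad(A_1,B_1)\text{ is a step of }Z_{s_1}.
\]
Let $U=[A_0,A_1]\cup[B_1,B_0]$. The task must find $\mu_A$ for its $r=|U|-2$ \emph{inner} blocks $A\in U\setminus\{A_0,B_0\}$. Tasks with $r=0$ are discarded. A task is \emph{fresh} if $A_1=\lfloor(A_0+B_0)/2\rfloor$, $B_1=A_1+1$ and $s_1=S+1$. We begin with the fresh task having $A_0=0$, $B_0=k+1$ and $s_0=-1$.

For $s\in(s_0,s_1]$, the set $Z_s\cap[A_0,B_0]$ is a path in $U$. If $s<0$ it is $\{A_0,B_0\}$, and if $s>S$ it is $U$. Otherwise it is the least optimal path of $G_s$ on $U$. This follows from \eqref{eq:Z}, since any path in $U$ can be substituted for it in $Z_s$. So Lemma~\ref{lem:decide} computes it.

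\emph{A balanced speed.} Call a step $(A,B)$ \emph{central} if $A\le A_1$ and $B\ge B_1$. For $s\in(s_0,s_1]$, the path $Z_s$ has exactly one central step. Let $g(s)$ count the elements of $U$ strictly inside it. The function $g$ is nonincreasing and left-continuous. It equals $r$ just above $s_0$, and $g(s_1)=0$.

Let $s^*$ be the largest $s$ with $g(s)>r/2$. Then $s_0<s^*<s_1$, and $Z_{s^*}$ and $Z^+_{s^*}$ differ on the inner blocks. In particular $s^*\in[0,S]$. For any given $s$, we can test whether $s\le s^*$ with at most one call to Lemma~\ref{lem:decide}.

One test tells whether $s^*=S$, in which case $Z^+_{s^*}$ contains all blocks. Otherwise we use parametric search \cite{Megiddo} and simulate Lemma~\ref{lem:decide} at $s^*+\varepsilon$ for an infinitesimal $\varepsilon>0$. In each round, sort the roots of the nonconstant functions to be tested, and find by binary search which roots are at most $s^*$. This determines all signs of the round.

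The simulation returns $Z^+_{s^*}\cap U$. Moreover, $s^*$ is one of the roots encountered, since otherwise the run at $s^*$ would see the same signs and return the same path. Hence $s^*$ is the largest root found to be at most $s^*$. One more call gives $Z_{s^*}\cap U$. We have made $O(\log^4n)$ calls, so the time is $O(r\log^7n)$, including the sorting.

\emph{Splitting the task.} Let $(A,B)$ be the central step of $Z_{s^*}$. The elements of $Z^+_{s^*}$ strictly between $A$ and $B$ have $\mu=s^*$. We create the following tasks.
\begin{enumerate}
\item The task $(A_0,A,B,B_0;s_0,s^*)$. It has $r-g(s^*)<r/2$ inner blocks.
\item For the central step $(D,D')$ of $Z^+_{s^*}$, the task $(D,A_1,B_1,D';s^*,s_1)$. It has $g(s^*+\varepsilon)\le r/2$ inner blocks.
\item For every other step $(D,D')$ of $Z^+_{s^*}$ within $[A,B]$, the fresh task with ends $D,D'$ and lower speed $s^*$.
\end{enumerate}
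These tuples satisfy the definition of a task. Their inner blocks, together with the blocks just assigned the value $s^*$, partition the inner blocks of the parent.

Only a fresh child can have more than $r/2$ inner blocks. If the parent is itself fresh, no child can, because a noncentral step lies on one side of its midpoint. Thus $r$ halves at least every two generations, and the recursion has depth $O(\log n)$. Tasks of equal depth have disjoint sets of inner blocks, so each depth costs $O(k\log^7n)$.
\end{proof}

\section{An $O(n(\log\log n)^2)$ Continuous DVS Algorithm}

Once the $\mu_A$ are known, the problem separates into instances on two blocks. Start with the ordered list $(0,k+1)$ and insert the other blocks in order of increasing $\mu$, breaking ties arbitrarily. Let $\mathcal P$ be the set of the $2k+1$ pairs that are adjacent at some moment. It contains every step of every $Z_s$ with $s\ge0$.

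For $(A,B)\in\mathcal P$, let $\nu_{AB}=\min_{A<D<B}\mu_D$. This is the value of the first block inserted between $A$ and $B$. If $B=A+1$, let $\nu_{AB}=S$. The pairs and these values take $O(k\log k)$ time to compute.

Let $z^{AB}$ be the speeds of $I[W,Q]$, where $W$ consists of the non-dummy slots of blocks $A,\dots,B$ and $Q$ of the slots strictly between $A$ and $B$. Every job of this instance has an endpoint in $A$ or $B$. So the instance has size at most $4m$, and it can be built in $O(m)$ time using prefix sums of the lengths.

\begin{lemma}\label{lem:recover}
For a slot $t$ in block $D$,
\begin{equation}\label{eq:recover}
x_t=\max\Bigl\{\mu_D,\ \max_{(A,B)\in\mathcal P,\ D\in\{A,B\}}\min\{z^{AB}_t,\nu_{AB}\}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $x_t\ge\mu_D$. For $s=\min\{z^{AB}_t,\nu_{AB}\}$, the blocks strictly between $A$ and $B$ lie in $X(s)$. Lemma~\ref{lem:sub}(a) gives $x_t\ge s$.

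Conversely, suppose that $s=x_t>\mu_D$. Then $D$ has a slot outside $X(s)$. By symmetry, assume that it is to the left of $t$. Let $B$ follow $D$ in $Z_s$. Then $(D,B)\in\mathcal P$ and $\nu_{DB}\ge s$. The run of $X(s)$ containing $t$ lies within blocks $D,\dots,B$, so $z^{DB}_t\ge s$ by Lemma~\ref{lem:sub}(b).
\end{proof}

\begin{algorithm}[ht]
\caption{Computing the Speeds of an Instance of Size $n$}\label{alg:main}
If $n$ is below a fixed constant, find $x$ by examining all sets of slots, and return\;
Normalize the instance and form blocks of $m=\lceil\log^8n\rceil$ slots\;
Recursively compute the speeds $y$ of all instances $I[A,\emptyset]$\;
Build the data structures of Lemma~\ref{lem:contract}\;
Compute all $\mu_A$ by Lemma~\ref{lem:mu}\;
Form $\mathcal P$, and recursively compute $z^{AB}$ for all $(A,B)\in\mathcal P$\;
Return the speeds given by \eqref{eq:recover}\;
\end{algorithm}

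\begin{theorem}\label{thm:main}
Given $n$ jobs with their arrival times and deadlines in sorted order, the continuous DVS problem can be solved deterministically in $O(n(\log\log n)^2)$ time on a RAM with unit-cost arithmetic.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:mu} and~\ref{lem:recover} and induction, Algorithm~\ref{alg:main} computes $x$. Lemma~\ref{lem:schedule} turns $x$ into an optimal schedule in linear time.

Put $\kappa(n)=(\log\log(n+4))^2$. Apart from its recursive calls, the algorithm takes time
\[
O(n\log^2m+k\log^8n)\le C\,n\,\kappa(n)
\]
for some constant $C$, because $km\le3n$. It makes $k$ calls of size at most $2m$ and at most $3k$ calls of size at most $4m$. Their total size is at most $14km\le42n$.

Choose the constant in the first line so that $4m<n$ and $42\,\kappa(4m)\le\kappa(n)/2$ for all $n$ not below it. Choose $C'\ge2C$ large enough for the base cases. By induction, the total time is at most
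\[
42\,C'n\,\kappa(4m)+C\,n\,\kappa(n)\le C'n\,\kappa(n).\qedhere
\]
\end{proof}

\section{Further Improvements}

Even for integer data, Algorithm~\ref{alg:main} adds fractions $d_t$ with many different denominators, so its numbers need not fit in a few words. A suitable rounding removes this difficulty without affecting the result. We use Han's theorem \cite{Han} that $n$ word-size integers can be sorted deterministically in $O(n\log\log n)$ time on the word RAM.

\begin{theorem}\label{thm:int}
Suppose that all arrival times, deadlines and workloads are integers that fit in a word of $\Omega(\log n)$ bits. Then an exact optimal schedule can be computed deterministically in $O(n(\log\log n)^2)$ time on the word RAM with multiplication and division. The input need not be sorted.
\end{theorem}

\begin{proof}
Sort the times by \cite{Han}, and let $L$ be the total length of the slots. Multiply all workloads by $L^2$, which multiplies the optimal speeds by $L^2$, and take $S=1+\sum_jR_j$.

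In every instance of the recursion, the lengths are integers of sum at most $L$ and the workloads are multiples of $L^2$. By the equality in \eqref{eq:hall}, each speed below $S$ is $L^2$ times a fraction with denominator at most $L$. Distinct speeds therefore have distinct integer parts. So it suffices for each call to find the numbers $\lfloor x_t\rfloor$. Range minima and an integer sort then give the sets $X_\sigma$ and $J_\sigma$, and \eqref{eq:hall} gives the exact speeds. This adds $O(n\log\log n)$ time to a call of size $n$. To find the integer parts, we make two changes.

\emph{Rounding $d$.} For each block and each value $\sigma<S$ of $y$ in it, list the slots with $y_t=\sigma$ from left to right. Let $L_t$ be their total length up to and including $t$. Set
\[
d_t=\lfloor\sigma L_t\rfloor-\lfloor\sigma(L_t-\ell_t)\rfloor,
\]
and keep $d_t=0$ when $\ell_t=0$. For any set $Y$ of consecutive slots of one list, $d(Y)$ lies between $\lfloor\sigma\ell(Y)\rfloor$ and $\lceil\sigma\ell(Y)\rceil$.

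The left side of \eqref{eq:hall} is an integer. Hence the inequality in (C1) still holds for intervals, and so for all sets by additivity over runs. The equality in (C1) holds because the total of each list is unchanged. Taking $Y=\{t\}$ shows that (C2) holds for every integer $s$. Thus Lemma~\ref{lem:floor} and \eqref{eq:Z} hold for integer $s$. Lemmas~\ref{lem:contract} and~\ref{lem:decide} do not use (C1) or (C2), and are unaffected.

\emph{Searching over integers.} In Lemmas~\ref{lem:mu} and~\ref{lem:recover}, replace $x$, $\mu$, $\nu$ and $z^{AB}$ by their integer parts and let $s$ range over the integers. Then $Z_s^+=Z_{s+1}$, and the simulation is run at $s^*+1$. The sign at $s^*+1$ of a given affine function with root $\rho$ is determined by the two tests $\lfloor\rho\rfloor\le s^*$ and $\lceil\rho\rceil-1\le s^*$. We perform the binary searches on these integers. The runs at $s^*$ and $s^*+1$ return different paths, so some root lies in $[s^*,s^*+1]$. Hence $s^*$ is the largest of these integers that passes its test. The rest of both proofs is unchanged, and \eqref{eq:recover} yields $\lfloor x_t\rfloor$.

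\emph{Sizes of the numbers.} Store a hinge as the pair $(\gamma,\gamma\theta)$. For $c_t$ this pair is $(\ell_t,d_t)$. For an extra hinge it consists, up to sign, of the coefficients of an affine piece of some $\Delta_i$. By induction, all stored coefficients are integers.

The slopes of the $\Delta_i$ have absolute value at most $L$ in the first application of Lemma~\ref{lem:suffix}, and $O(mL)$ in the second. All positions are at most $S$. So the affine expressions of Lemma~\ref{lem:contract}, and the entries of $M$ in Lemma~\ref{lem:decide}, have coefficients bounded by $(nLS)^{O(1)}$. In a phase of Lemma~\ref{lem:decide}, each index lies in the spans of at most two adjacent pairs of groups. The total variation along $U$ of each coefficient of $\varphi$ is therefore at most tripled, plus $(nLS)^{O(1)}$. There are $O(\log n)$ phases, so every number is a ratio of two $O(1)$-word integers.

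Finally, carry out the EDF step of Lemma~\ref{lem:schedule} separately for each nonempty $J_\sigma$, on the slots of $X_\sigma$ placed end to end. These instances are feasible by \eqref{eq:hall}, and one more integer sort produces all their windows. With time measured in units of $1/\sum_{j\in J_\sigma}R_j$, their data are $O(1)$-word integers. Cutting the execution intervals at slot boundaries maps the schedules back to the time axis in $O(n)$ time.
\end{proof}

This also helps in the discrete model, where only $d$ given speeds and idling are allowed. Kwon and Kim \cite{KK} showed that, for a feasible input, an optimal discrete schedule arises from the continuous optimum by replacing the speed of each execution interval with a mixture of the two neighboring allowed speeds. If the job data and the allowed speeds are word-size integers, we find these neighbors by sorting the allowed speeds together with the integer parts of the optimal speeds. The total time is then $O(n(\log\log n)^2+d\log\log d)$.

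\section{Conclusion}

We have reduced the time for the continuous DVS problem from $O(n^2)$ to $O(n(\log\log n)^2)$, for presorted real inputs with unit-cost arithmetic and for unsorted word-size integer inputs. The gain comes from computing, for all speeds at once, the work that each block passes on to later blocks. After that, a test speed can be examined without reading the individual jobs.

The result is asymptotic, and we have not tried to make the block size $\log^8n$ practical. The factor $(\log\log n)^2$ arises in the contraction of Section~3, where $O(\log m)$ hinges per job are each handled $O(\log m)$ times. We leave open whether presorted jobs can be scheduled optimally in linear time.

\end{document}
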